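\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hm}{\mathcal{H}^m}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bl}{\mathbf{l}}

\begin{document}
\begin{frontmatter}
\title{Neural Network Super-Convergence at Every Second-Order Critical Point of a Penalized Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deep networks approximate $f\in C^s([0,1]^d)$ in the Sobolev space $\Hm$, $m<s$, at the super-convergent rate $(NL)^{-2(s-m)/d}$, with width of order $N$ and depth of order $L$ up to logarithms. We show that this rate is compatible with a loss landscape that has no bad local minimum. For smooth activations such as $\tanh$ and GELU, we design a data-independent penalty on the weights of a fully connected network of width $\mathcal{O}(N)$ and depth $\mathcal{O}(L\log(NL))$. When it is added to an exactly evaluated quadratic elliptic energy, every second-order critical point attains the rate. Hence so does gradient descent on all weights, with small steps, from almost every initialization. The exponent is best possible: among all $C^2$ models with $P$ parameters whose least-squares loss attains its minimum, the best accuracy that can be guaranteed at second-order critical points is exactly of order $P^{-2(s-m)/d}$. Finally, for smooth losses of polynomially bounded oscillation, the best error of $T$ short steps in $P$ parameters is $(P\log T)^{-(s-m)/d}$ up to a power of $\log P$, for $P^C\le T\le e^P$. This last rate is attained by a network with tied weights.
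\end{abstract}
\end{frontmatter}

\section{Introduction}

A neural solver for a partial differential equation minimizes an energy over the weights $\theta\in\R^P$ of a network $\phi_\theta$ \cite{EY}. Its error is customarily split into an approximation, an optimization and a generalization term. For the first term, depth brings a remarkable gain. Hon and Yang \cite{HY} obtained the rate $(NL)^{-2(s-m)/d}$ for $C^s$ targets in Sobolev norms of order $m$, with width $\mathcal{O}(N\log N)$ and depth $\mathcal{O}(L\log L)$. At fixed width this is, up to logarithms, the square of the rate $P^{-(s-m)/d}$ of finite elements with $P$ unknowns. The phenomenon is called super-convergence.

It is not clear that optimization can make use of this gain. The constructions hide many digits in each weight. Moreover, by a theorem of DeVore, Howard and Micchelli \cite{DHM}, no continuous choice of $P$ parameters beats $P^{-(s-m)/d}$ for all targets. Hon and Yang argued that this worst-case statement need not rule out a numerical algorithm, and raised the problem of designing one. We study a strong form of the problem, in which the initialization may not be designed. Can a super-convergent model have a loss with no bad local minimum at all, and how far can super-convergence be pushed under this requirement?

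Let $\Omega=[0,1]^d$, let $\F$ be the unit ball of $C^s(\Omega)$ with $s\in\N^+$, and fix $\beta\ge1$. An \emph{elliptic energy of order $m$}, where $0\le m<s$ is an integer, is a functional
\begin{equation}\label{eq:J}
J(v)=\tfrac12\A(v,v)-\A(f,v),\qquad \|v\|_{\Hm}^2\le\A(v,v)\le\beta\|v\|_{\Hm}^2,\qquad f\in\F,
\end{equation}
with $\A$ symmetric and bilinear on $\Hm=\mathcal{W}^{m,2}(\Omega)$. Examples are Ritz energies with natural boundary conditions, where $\A(f,v)$ is given by the right-hand side of the equation, and least squares in $\Hm$. A \emph{second-order critical point} is a point with zero gradient and positive semidefinite Hessian. Every local minimum is one. Admissible activations are defined in Section~\ref{sec:nn}; they include $\tanh$, the logistic function, softplus, GELU and SiLU.

\begin{theorem}\label{thm:main}
Let $\sigma$ be admissible, and let $N,L\in\N^+$ with $NL\ge2$. There are a fully connected $\sigma$-network $\phi_\theta$ of width at most $CN$ and depth at most $CL\log(NL)$, and a real-analytic penalty $R(\theta)$ depending only on $\sigma,s,d,\beta,N,L$, with the following property. For every $m<s$ and every elliptic energy $J$ of order $m$, the loss $\Lo(\theta)=J(\phi_\theta)+R(\theta)$ tends to infinity with $|\theta|$, and each of its second-order critical points satisfies
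\begin{equation}\label{eq:rate}
\|f-\phi_\theta\|_{\Hm}\le C(NL)^{-2(s-m)/d}.
\end{equation}
If $\A$ is the $L^2$ inner product, then these points satisfy, simultaneously for $0\le k<s$,
\begin{equation}\label{eq:simul}
\|f-\phi_\theta\|_{\mathcal{W}^{k,\infty}}\le C(NL)^{-2(s-k)/d}.
\end{equation}
The penalty is a formula with $\mathcal{O}(P)$ elementary operations, where $P$ is the number of weights, and $C=C(\sigma,s,d,\beta)$.
\end{theorem}

\begin{corollary}\label{cor:gd}
In Theorem~\ref{thm:main}, fix $J$ and a bounded set $U\subset\R^P$. For every sufficiently small $\eta>0$ and almost every $\theta_0\in U$, the iterates $\theta_{t+1}=\theta_t-\eta\nabla\Lo(\theta_t)$ converge to a point that satisfies \eqref{eq:rate}.
\end{corollary}

This does not contradict \cite{DHM}, because the exceptional initializations and the time of convergence depend on $f$. Some penalty is needed. Indeed, with two or more hidden layers, set all weights to zero except for the output bias, and choose that bias optimally. Near this point $\phi_\theta$ is a constant function up to terms of third order, so the point is second-order critical for $J(\phi_\theta)$.

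Our second result identifies the barrier that replaces the one in \cite{DHM}. A \emph{smooth model} is a pair of $C^2$ maps $\Phi:\R^P\to\Hm$ and $R:\R^P\to\R$ such that
\begin{equation}\label{eq:Lf}
\Lo_f(\theta)=\tfrac12\|\Phi(\theta)-f\|_{\Hm}^2+R(\theta)
\end{equation}
attains its minimum for every $f\in\F$. Let $e_2(\Phi,R)$ be the supremum of $\|\Phi(\theta)-f\|_{\Hm}$ over all $f\in\F$ and all second-order critical points $\theta$ of $\Lo_f$. Define $e_1(\Phi,R)$ in the same way with all critical points.

\begin{theorem}\label{thm:threshold}
Let $0\le m<s$. With infima over all smooth models with $P$ parameters, and constants depending only on $s$ and $d$,
\[
\inf e_1(\Phi,R)\asymp P^{-(s-m)/d},\qquad \inf e_2(\Phi,R)\asymp P^{-2(s-m)/d}.
\]
Both orders are attained with $R=0$.
\end{theorem}

At fixed width, Theorem~\ref{thm:main} gives the error $(P/\log P)^{-2(s-m)/d}$. It is therefore optimal up to the logarithm among all smooth architectures and penalties. The exponent of super-convergence is usually explained by the VC dimension. Theorem~\ref{thm:threshold} gives it a second explanation, which also applies to models of infinite VC dimension: a Hessian has about $P^2/2$ entries.

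Our third result concerns the cost of training. As in \cite{HY}, a $\sigma_2$-NN is a network whose neurons use ReLU or its square.

\begin{theorem}\label{thm:time}
\begin{enumerate}[label=(\roman*)]
\item Let $NL\ge2$. There is a $\sigma_2$-NN of width at most $CN$ and depth at most $CL\log(NL)$ whose weights are explicit functions of at most $CN^2L$ angles, and an explicit penalty on these angles, with the following property. For every elliptic energy, the penalized loss has oscillation at most $(NL)^C$. From any initial angles, perturbed gradient descent reaches \eqref{eq:rate} with probability at least $1-\gamma$ within $(NL)^{CL}\log^4(2/\gamma)$ steps, for each $\gamma\in(0,1)$.
\item Consider a smooth model for which every $\Lo_f$, $f\in\F$, has an $\ell$-Lipschitz gradient and oscillation at most $M$, where $M\ge1$. Suppose that a randomized method starts at a point chosen independently of $f$ and makes $T\ge1$ steps of length at most $3\sqrt{M/\ell}$. If, for every $f\in\F$, it visits a point with $\|\Phi(\theta)-f\|_{\Hm}\le\eps$ with probability at least $1/2$, where $\eps\le\eps_0(s,d)$, then
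\[
P\log(8TM/\eps^2)\ge c\,\eps^{-d/(s-m)},\qquad c=c(s,d)>0.
\]
\end{enumerate}
\end{theorem}

Part (ii) covers gradient descent with step size at most $1/\ell$, and the method of part (i). With $P=\mathcal{O}(N^2L)$ and $M\le(NL)^C$, it shows that \eqref{eq:rate} requires $\log T\ge cL-C\log(NL)$. The exponential dependence on $L$ in (i) is thus unavoidable for such methods. Conversely, given $P^C\le T\le e^P$, take $L\asymp\log T/\log P$ and $N^2L\asymp P$ in (i). The best error for losses of oscillation at most $P^C$ then lies between constant multiples of
\[
(P\log T)^{-(s-m)/d}\quad\text{and}\quad(P\log T/\log P)^{-(s-m)/d}.
\]

Super-convergence goes back to the bit extraction of \cite{BMM} and to \cite{Y18,LSYZ}. It was sharpened in $L^p$ norms in \cite{Siegel,Nagler}, and developed in Sobolev norms in \cite{HY,YYX} and, for smooth activations, in \cite{YH}. These results construct good weights and say nothing about the loss landscape. The analyses of the optimization error reviewed in \cite{JWYZ} rely on overparameterization. Abbe and Sandon \cite{AS} emulate learning algorithms by gradient methods from a designed initialization. Liang et al.\ \cite{LSLS} remove bad local minima with an extra neuron and a penalty, but the modified loss need not attain its infimum.

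The closest work is that of Yarotsky \cite{Y24}. He constructs a non-elementary two-parameter model whose gradient flow, from one fixed point, learns a random target with high probability. He also shows that some targets must fail for a fixed starting point; our lower bound for $e_2$ is a second-order version of one of his orthogonality arguments. We treat every target and every second-order critical point, and find that this costs exactly the square root of the target dimension in parameters. A related quadratic count governs low-rank semidefinite programming \cite{BVB}. The volume argument for Theorem~\ref{thm:time}(ii) is of the kind used for Lipschitz widths \cite{PW}.

Section~\ref{sec:pre} fixes notation and collects known tools. Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:end} discusses the scope of the results.

\section{Preliminaries}\label{sec:pre}

\subsection{Deep Neural Networks}\label{sec:nn}

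\begin{enumerate}
\item Depth is the number of hidden layers, and width is the largest number of neurons in one of them. Biases are counted among the weights.
\item An activation $\sigma$ is \emph{admissible} if it is real-analytic on $\R$, it and each of its derivatives grow at most polynomially, and some finite sum $\tilde\sigma(t)=\gamma_0+\sum_l\gamma_l\sigma(\alpha_lt+\beta_l)$ satisfies
\[
t^j\frac{d^j}{dt^j}\big(\tilde\sigma(t)-1_{t>0}\big)\to0\quad\text{as }|t|\to\infty,\qquad j=0,1,2,\dots
\]
For softplus, GELU and SiLU, take $\tilde\sigma(t)=\sigma(t+1)-\sigma(t)$.
\item Put $p=s+3$. A \emph{basic network} is a network in which each neuron uses one of $t$, $t^2$ and $t_+^p$. It multiplies exactly, by polarization. It can be rewritten exactly as a $\sigma_2$-NN, at the cost of a constant factor in width and depth.
\item For $\tau\ge0$, a point is \emph{$\tau$-critical} for $g$ if $|\nabla g|\le\tau$ and $\nabla^2g\succeq-\tau\,\mathrm{Id}$ there. The case $\tau=0$ means second-order critical, a notion that is invariant under smooth changes of coordinates.
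\end{enumerate}

Constants $c,C$ may change from line to line. They never depend on $N$, $L$, $f$ or $\A$.

\subsection{Sobolev Spaces and Splines}

We use $\|v\|_{C^k}=\max_{|\alpha|\le k}\sup_\Omega|\partial^\alpha v|$ and $\|v\|_{\Hm}^2=\sum_{|\alpha|\le m}\|\partial^\alpha v\|_{L^2}^2$. Enlarging $N$ and $L$ by bounded factors, we assume from now on that they are $d$-th powers and that
\[
n:=NL,\qquad D:=n^{2/d}\ge2p,\qquad K:=D-p\asymp n^{2/d}.
\]
Let $\psi(t)=\frac1{p!}\sum_{j=0}^{p+1}(-1)^j\binom{p+1}{j}(t-j)_+^p$ be the B-spline with support $[0,p+1]$. For $\mathbf c\in\R^{n^2}$ put
\[
v_{\mathbf c}(x)=\sum_{k\in\{0,\dots,D-1\}^d}\mathbf c_k\prod_{l=1}^d\psi(Kx_l+p-k_l),\qquad x\in\Omega.
\]
We identify $k$ with the pair $(\mu,\nu)\in\{0,\dots,n-1\}^2$ given by $\sum_lk_lD^{l-1}=\mu n+\nu$. The functions $v_{\mathbf c}$ form a space $V$ of dimension $n^2$. We write $f_V$ for the minimizer of $J$ over $V$.

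\subsection{Auxiliary Results}

\begin{lemma}[{\cite{Sch,dB}}]\label{lem:spline}
For $0\le k\le s$, with $C=C(s,d)$:
\begin{enumerate}[label=(\roman*)]
\item $\|\mathbf c\|_\infty\le CK^{d/2}\|v_{\mathbf c}\|_{L^2}$, $\ \|v_{\mathbf c}\|_{C^0}\le\|\mathbf c\|_\infty$, and $\|v_{\mathbf c}\|_{C^k}\le CK^k\|v_{\mathbf c}\|_{C^0}$.
\item Each $f\in\F$ has an approximant $g\in V$, independent of $k$, with $\|f-g\|_{C^k}\le CK^{k-s}$.
\item The $L^2$ projection onto $V$ has norm at most $C$ on $C^0(\Omega)$.
\end{enumerate}
\end{lemma}

C\'ea's lemma and (ii) give
\begin{equation}\label{eq:cea}
\|f-f_V\|_{\Hm}\le CK^{m-s}.
\end{equation}
If $\A$ is the $L^2$ inner product, then $f_V-g$ is the projection of $f-g$, so (i)--(iii) give
\begin{equation}\label{eq:cea2}
\|f-f_V\|_{C^k}\le CK^{k-s}.
\end{equation}

\begin{lemma}\label{lem:gd}
Let $g\in C^2(\R^Q)$ have an $\ell$-Lipschitz gradient, and consider gradient descent with step size $\eta<1/\ell$.
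\begin{enumerate}[label=(\roman*)]
\item \cite{AMA} If the iterates stay in a compact set near which $g$ is real-analytic, they converge to a critical point.
\item \cite{Lee} The initial points whose iterates converge to a critical point that is not second-order critical form a null set.
\item \cite[Theorem 3]{Jin} Suppose also that $\nabla^2g$ is $\ell$-Lipschitz and $\sup g-\inf g\le M$, where $\ell,M\ge1$. Let $\tau,\gamma\in(0,1)$. With probability at least $1-\gamma$, perturbed gradient descent returns a $\tau$-critical point within $C\ell^3M\tau^{-4}\log^4(2Q\ell M/(\tau\gamma))$ steps. Each step is a gradient step with step size at most $1/\ell$, possibly preceded by a random displacement of length at most $1/\ell$.
\end{enumerate}
\end{lemma}

The following device is taken from \cite{YH}.

\begin{lemma}\label{lem:act}
If $\sigma$ is admissible, each of $t$, $t^2$ and $t_+^p$ is a limit in $C^{s+2}_{\rm loc}(\R)$ of $\sigma$-networks of a fixed size.
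\end{lemma}

\begin{proof}
Since $\sigma$ is not affine, there are points where $\sigma'\ne0$ and $\sigma''\ne0$. Difference quotients at these points give $t$ and $t^2$, hence also products. For $i\le p-1$, the $i$-th derivative of $t^p\tilde\sigma(\lambda t)-t_+^p$ is a sum of terms $C\,t^{p-i}g_j(\lambda t)$, where $g_j(t)=t^j(\tilde\sigma-1_{t>0})^{(j)}(t)$ is bounded and vanishes at infinity. These terms tend to zero locally uniformly as $\lambda\to\infty$.
\end{proof}

\section{Proof of Our Main Results}\label{sec:proof}

\subsection{Training All Weights of a Smooth Network}

We first state a result for a network whose weights are tied to $Q:=N^2L+2NL+2$ angles.

\begin{theorem}\label{thm:torus}
There are real-analytic maps $\mathbf c:\R^Q\to\R^{n^2}$ and $r:\R^Q\to[0,n^C]$, $2\pi$-periodic in each variable, and a number $\tau\in[n^{-CL},1)$, with the following properties.
\begin{enumerate}[label=(\alph*)]
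\item The function $v_{\mathbf c(\vartheta)}$ is realized exactly on $\Omega$ by a basic network of width at most $CN$ and depth at most $CL\log n$, with an architecture independent of $\vartheta$. The penalty $r$ and the nonconstant weights are computed from the $2Q$ numbers $\cos\vartheta_l,\sin\vartheta_l$ by $\mathcal{O}(Q)$ elementary operations. These formulas are real-analytic on all of $\R^{2Q}$, and they and their gradients grow at most polynomially.
\item For every elliptic energy $J$, the function $h(\vartheta)=J(v_{\mathbf c(\vartheta)})+r(\vartheta)$ satisfies $|h|\le n^C$, and its derivatives of order at most three are bounded by $n^{CL}$.
\item Every $\tau$-critical point of $h$ satisfies $\|v_{\mathbf c(\vartheta)}-f_V\|_{C^s}\le K^{-s}$ and $r(\vartheta)\le K^{-2s}$.
\end{enumerate}
\end{theorem}

Its proof is given in Section~\ref{sec:torus}. We now deduce Theorem~\ref{thm:main} and Corollary~\ref{cor:gd} from it.

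\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replace every neuron of the basic network by an approximation from Lemma~\ref{lem:act}. Width and depth grow by a constant factor, and the resulting functions of $(x,\vartheta)$ converge to $v_{\mathbf c(\vartheta)}(x)$ in $C^{s+2}$. The energies \eqref{eq:J} are quadratic polynomials on $C^s(\Omega)$ with uniformly bounded coefficients. We can therefore fix a $\sigma$-network $\tilde v_\vartheta$ such that $\|\tilde v_\vartheta-v_{\mathbf c(\vartheta)}\|_{C^s}\le K^{-s}$ and, for all $J$, the gradients and Hessians of $J(\tilde v_\vartheta)+r(\vartheta)$ and $h$ differ by at most $\tau/2$.

Embed this network in a fully connected one with $CN$ additional neurons per layer, whose outgoing weights to the original neurons and to the output are zero. Select $2Q$ incoming weights of the additional neurons and call them $y=(y_1,\dots,y_Q)\in(\R^2)^Q$. Write $\theta=(y,\theta')$. Substituting $y_l$ for $(\cos\vartheta_l,\sin\vartheta_l)$ in the formulas of (a), we obtain analytic functions $r(y)$ and $\Theta(y)$ such that $\phi_{(y,\Theta(y))}=\tilde v_\vartheta$ whenever $y_l=(\cos\vartheta_l,\sin\vartheta_l)$ for all $l$. Define
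\[
\Psi(\theta)=\sum_{l=1}^Q(|y_l|^2-1)^2+|\theta'-\Theta(y)|^2,\qquad R(\theta)=r(y)+\Lambda e^{\Psi(\theta)},
\]
where $\Lambda\ge1$ will be large. This formula has $\mathcal{O}(P)$ operations.

We work in the global coordinates $(y,\zeta)$ with $\zeta=\theta'-\Theta(y)$. In them, $J(\phi_\theta)+r(y)$ and its gradient grow at most polynomially, uniformly in $J$, whereas $e^\Psi$ and $|\nabla e^\Psi|$ grow faster than any polynomial. Thus $\Lo$ tends to infinity, and its critical points lie in a compact set independent of $J$ and $\Lambda$. After division by $\Lambda$, each second-order critical point of $\Lo$ is $\mathcal{O}(1/\Lambda)$-critical for $e^\Psi$, uniformly in $J$.

At a critical point of $e^\Psi$ we have $\zeta=0$ and $|y_l|\in\{0,1\}$, and $y_l=0$ gives a negative Hessian direction. So the second-order critical points of $e^\Psi$ form the torus $\{\Psi=0\}$. By compactness, those of $\Lo$ approach this torus as $\Lambda\to\infty$, uniformly in $J$.

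Near the torus write $y_l=\varrho_l(\cos\vartheta_l,\sin\vartheta_l)$. Then $\Psi$ does not depend on $\vartheta$. Hence the angles of a second-order critical point of $\Lo$ are second-order critical for $\vartheta\mapsto J(\phi_\theta)+r(y)$, with $\varrho$ and $\zeta$ frozen. As $\varrho_l\to1$ and $\zeta\to0$, this function converges in $C^2$ to $J(\tilde v_\vartheta)+r(\vartheta)$, uniformly in $J$, and $\phi_\theta\to\tilde v_\vartheta$ in $C^s$. For large $\Lambda$, the angles are therefore $\tau$-critical for $h$, and (c) yields $\|\phi_\theta-f_V\|_{C^s}\le3K^{-s}$. Now \eqref{eq:cea} and \eqref{eq:cea2} give \eqref{eq:rate} and \eqref{eq:simul}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gd}]
The loss is real-analytic, and the set $\{\Lo\le\sup_U\Lo\}$ is compact. Multiply $\Lo$ by a smooth cutoff that equals one on a ball containing the unit neighborhood of this set. The new function has a Lipschitz gradient. For small $\eta$, a step from the sublevel set has length less than one and does not increase $\Lo$, so the iterates stay in that set. Apply Lemma~\ref{lem:gd}(i),(ii) and Theorem~\ref{thm:main}.
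\end{proof}

The proof of Theorem~\ref{thm:torus} rests on four mechanisms.
\begin{enumerate}
\item Each of $N^2L$ angles stores $L$ spline coefficients, which are read at geometrically growing frequencies. Storage of this kind is familiar from bit extraction \cite{BMM,YZ}.
\item Two vectors $a,b\in[-1,1]^n$ perturb the coefficients by the products $a_\mu b_\nu$. The Hessian at $a=b=0$ then detects the residual in all $n^2$ directions. If the residual is large, the penalty drives $(a,b)$ to a corner of the cube.
\item At a corner, the perturbation equals a shift of the stored angles, up to a tiny error. A switch transfers it to the memory and lets $(a,b)$ return to zero. The penalty makes this transfer a descent.
\item An amplitude variable resets the memory if a stored cosine is close to $\pm1$, where the test in the second mechanism would degenerate.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:torus}}\label{sec:torus}

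We first work with coefficients only, and write $\|\cdot\|$ for the maximum norm. For $\kappa\ge1$, consider the quadratics $I(\mathbf c)=\frac12\mathbf c^T\bS\mathbf c-\bl^T\mathbf c$ on $\R^{n^2}$, with $\bS$ symmetric, such that
\begin{equation}\label{eq:class}
\kappa^{-1}\|e\|^2\le e^T\bS e\le\kappa\|e\|^2,\qquad|\bl^Te|\le\kappa\|e\|\qquad(e\in\R^{n^2}).
\end{equation}
Let $\mathbf c_I$ be the minimizer of $I$. Fix a power of three $B\ge9n\kappa$, and put
\[
\delta=2\pi/B,\qquad G=64\kappa^2,\qquad H=3\kappa G^2,\qquad E=H\delta^2,\qquad\Gamma=\kappa G^2B^{2L}.
\]

\emph{Variables.} We use angles $\xi_{\mu i}$ for $0\le\mu<n$ and $0\le i<N$, a vector $z=(a,b)\in[-1,1]^{2n}$, a switch $\lambda\in[0,1]$ and an amplitude $w\in[0,1]$. Each entry of $z$ is the cosine of an angle, and each of $\lambda,w$ has the form $(1+\cos\alpha)/2$. Together these are the $Q$ angles $\vartheta$. Put $u=|z|^2$.

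\emph{Coefficients.} Write $\nu=jN+i$ with $0\le j<L$ and $0\le i<N$, and define
\begin{gather*}
\omega_{\mu\nu}=B^j\xi_{\mu i},\qquad\Delta_{\mu i}(z)=\delta a_\mu\sum_{l=0}^{L-1}b_{lN+i}B^{-l},\\
c^0_{\mu\nu}=\cos\omega_{\mu\nu}-\delta a_\mu b_\nu\sin\omega_{\mu\nu},\qquad c^1_{\mu\nu}=\cos\big(B^j(\xi_{\mu i}+\Delta_{\mu i}(z))\big),\\
\hat c=(1-\lambda)c^0+\lambda c^1,\qquad\mathbf c=Gw\hat c.
\end{gather*}

\emph{Penalty.} Define
\begin{gather*}
\rho(u)=\frac{1024n^2u}{1+64nu}-u,\qquad Y=B^{2L}\sum_{l}\sin^2(\pi z_l),\qquad W=H\Big(\delta^4+\frac{9Y}{1+Y}\Big),\\
Z=\frac12\sum_{\mu,i}\big(\cos^2\xi_{\mu i}+(1-\sin\xi_{\mu i})^2\big)+u+\lambda^2,\qquad\chi=\frac{\Gamma Z}{1+\Gamma Z},\\
\hat r=(1-\lambda)E\rho(u)+\lambda E(1+u)+\lambda(1-\lambda)W,\\
r=w\hat r+(1-w)(2+\chi)+w(1-w)(1+10\kappa G\chi).
\end{gather*}
Each angle $\xi_{\mu i}$ contributes $1-\sin\xi_{\mu i}$ to $Z$. The function $\rho$ is concave, and direct differentiation gives
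\begin{equation}\label{eq:rho}
\rho'(0)=1024n^2-1,\qquad\rho''\le-\tfrac13\ \text{ on }[0,1],\qquad\rho'\le-\tfrac34\ \text{ on }[1,\infty),\qquad\rho(2n)\ge13n.
\end{equation}
In particular $\rho\ge0$ on $[0,2n]$, and $0\le r\le Cn\kappa^5$. Also $\|\hat c\|\le2$. By \eqref{eq:class}, the function $\hat I(c)=I(Gc)$ satisfies
\begin{equation}\label{eq:Ihat}
|D\hat I(c)[e]|\le H\|e\|\quad(\|c\|\le2),\qquad 0\le D^2\hat I[e,e]\le\tfrac13H\|e\|^2.
\end{equation}

\begin{lemma}\label{lem:commit}
\begin{enumerate}[label=(\roman*)]
\item If $z$ has integer entries, then $\|c^1-c^0\|\le\delta^2$ and $W=E\delta^2$.
\item For every $z$, we have $H\|c^1-c^0\|^2\le2W$.
\item If $Z\le1$, then $\|\hat c\|\le B^L\sqrt Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In $B^j\Delta_{\mu i}$, the terms with $l<j$ are multiples of $2\pi$, and the term $l=j$ is $\delta a_\mu b_\nu$. The remaining terms sum to at most $\delta/(B-1)\le\delta^2/2$ in absolute value. Taylor's formula for the cosine contributes another $\delta^2/2$. Finally $Y=0$.

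(ii) Let $t$ be the distance from $z$ to the nearest integer point, in the maximum norm. Moving to that point changes each product $a_\mu b_\nu$ by at most $2t$. So it changes $c^0$ by at most $2\delta t$, and $c^1$ by at most $4\delta B^{L-1}t$. Hence $\|c^1-c^0\|\le\delta^2+B^Lt$. Since $B^{2L}t^2\le Y/4$, we get $\|c^1-c^0\|^2\le\min\{9,\,2\delta^4+Y/2\}$. Use the first bound if $Y\ge1$ and the second if $Y<1$.

(iii) As $B$ is odd, $|\cos(B^j\xi_{\mu i})|\le B^j|\cos\xi_{\mu i}|\le B^{L-1}\sqrt{2Z}$. Therefore $\|\hat c\|\le B^{L-1}\sqrt{2Z}+u+\lambda\le B^L\sqrt Z$.
\end{proof}

\begin{proposition}\label{prop:core}
There is an absolute constant $C$ such that, for every $I$ satisfying \eqref{eq:class}, every $B^{-CL}$-critical point of $h=I(\mathbf c(\vartheta))+r(\vartheta)$ satisfies
\[
\|\mathbf c-\mathbf c_I\|\le10^7(n\kappa)^4/B,\qquad r\le1/B.
\]
\end{proposition}

\begin{proof}
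Take a $\tau$-critical point. We write $o$ for any quantity bounded in absolute value by $B^{C'L}\tau^{1/C'}$ with an absolute constant $C'$. Only finitely many such estimates are made. Every strict margin below is at least $B^{-C''L}$ with $C''$ absolute. Thus $\tau=B^{-CL}$, with $C$ large, makes all the terms $o$ smaller than these margins. The derivatives of $h$ of order at most three in the variables $(\xi,z,\lambda,w)$ are bounded by $B^{\mathcal{O}(L)}$, so a displacement by $o$ changes $h$, $\nabla h$ and $\nabla^2h$ by $o$.

\emph{Step 0: conditions in the variables $(\xi,z,\lambda,w)$.} If $t=\cos\alpha$, then
\[
h_\alpha=-h_t\sin\alpha,\qquad h_{\alpha\alpha}=h_{tt}\sin^2\alpha-h_t\cos\alpha.
\]
The same formulas hold for $\lambda$ and $w$ after rescaling. Move each of the variables $z_l,\lambda,w$ for which $|\sin\alpha|\le\tau^{1/4}$ to the nearest endpoint of its interval. The displacement is $o$. Call all other variables, including the $\xi_{\mu i}$, \emph{free}.

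For a moved variable, $h_{\alpha\alpha}\ge-\tau$ gives $h_t\cos\alpha\le o$. For a free one, $|h_t|\le\tau^{3/4}$. The Hessian in the free angles is the Hessian in the free variables, multiplied on both sides by a diagonal matrix with entries of modulus at least $\tau^{1/4}$, plus a diagonal term of size $\tau^{3/4}$. So at the new point:
\begin{enumerate}[label=(K\arabic*)]
\item the derivative in each free variable is $o$, and the inward derivative in each endpoint variable is at least $-|o|$;
\item the Hessian in the free variables is bounded below by $-|o|\,\mathrm{Id}$.
\end{enumerate}
It suffices to estimate $\mathbf c$ and $r$ at this point.

\emph{Step 1: $w=1$ and $\|\hat c\|\le1/2$.} Put $\Sigma=G^2\hat c^T\bS\hat c$. As a function of $w$, $h$ is quadratic, with
\[
h_{ww}=\Sigma-2(1+10\kappa G\chi),\qquad h_w|_{w=0}=-G\bl^T\hat c+\hat r-1-\chi+10\kappa G\chi.
\]
Suppose $w$ is free. If $\chi\ge1/2$, then $h_w|_{w=0}\ge3\kappa G-2\ge1$. By (K1), $h_w=o$ at our point, which forces $h_{ww}\le-1+o$. If $\chi<1/2$, then $Z<1/\Gamma$, so $\Sigma\le1$ by Lemma~\ref{lem:commit}(iii), and $h_{ww}\le-1$. Both cases contradict (K2).

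Suppose $w=0$. There $h=2+\chi$. Since $\chi$ is a concave function of $Z$ with derivative at least $B^{-\mathcal{O}(L)}$, conditions (K1) and (K2) hold for $Z$ in the variables $(\xi,z,\lambda)$. They give $\cos\xi_{\mu i}=o$, $\sin\xi_{\mu i}\ge-|o|$, $z=o$ and $\lambda=o$. So $Z$, $\chi$, $\hat c$ and $\hat r$ are all $o$. Then $h_w=-1+o$, contrary to (K1).

Thus $w=1$, and (K1) says that
\[
\Sigma-G\bl^T\hat c+\hat r-3-\chi-10\kappa G\chi\le|o|.
\]
It follows that $\Sigma\le16\kappa G$. By \eqref{eq:class}, $\|\hat c\|^2\le16\kappa^2/G=1/4$. From now on $h=\hat I(\hat c)+\hat r$.

\emph{Step 2: $\lambda=0$.} By \eqref{eq:Ihat} and Lemma~\ref{lem:commit}(ii),
\[
h_{\lambda\lambda}=D^2\hat I[c^1-c^0,c^1-c^0]-2W\le-\tfrac43W\le-H\delta^4.
\]
So $\lambda$ is not free. We also record that
\begin{equation}\label{eq:hl}
h_\lambda=D\hat I(\hat c)[c^1-c^0]+E(1+u)-E\rho(u)+(1-2\lambda)W.
\end{equation}
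Suppose $\lambda=1$, so that $h=\hat I(c^1)+E(1+u)$. Move in the direction $\dot z=-z$, $\dot\xi=2\Delta(z)$, which is inward in every endpoint variable of $z$. Since $\Delta$ is homogeneous of degree two, $\xi+\Delta(z)$ and $c^1$ are stationary. The derivative of $h$ in this direction is therefore $-2Eu$, and (K1) gives $u=o$. At $z=0$ we have $c^1=c^0$. So \eqref{eq:hl} gives $h_\lambda=E(1-\delta^2)+o>0$, contrary to (K1) at $\lambda=1$. From now on $h=\hat I(c^0)+E\rho(u)$.

\emph{Step 3: $z=o$.} If $z$ is a corner of the cube, then $u=2n$. By \eqref{eq:hl}, \eqref{eq:rho}, \eqref{eq:Ihat} and Lemma~\ref{lem:commit}(i),
\[
h_\lambda\le E\big(1+(1+2n)-13n+\delta^2\big)\le-E,
\]
contrary to (K1) at $\lambda=0$. So some $z_l$ is free. The vector $c^0$ is affine in $z_l$, with slope of norm at most $\delta$. If $u\ge1$, then
\[
h_{z_lz_l}\le\tfrac13E+E\big(2\rho'(u)+4z_l^2\rho''(u)\big)\le-E,
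\]
contrary to (K2). Hence $u<1$, and all entries of $z$ are free.

Let $g(t)$ be the value of $h$ when $z$ is replaced by $\sqrt t\,z$. By (K1) and (K2),
\[
g''(1)=\tfrac14\big(z^T\nabla_z^2h\,z-z\cdot\nabla_zh\big)\ge-|o|.
\]
On the other hand, $c^0$ is affine in $t$, with slope of norm at most $\delta u/2$. So $g''(1)\le Eu^2(\frac1{12}+\rho''(u))\le-Eu^2/4$. Thus $u=o$. In particular $r=E\rho(u)=o$.

\emph{Step 4: the residual is small.} Up to $o$, we may now set $z=0$, so that $\mathbf c=G\cos\omega$. The Hessian of $h$ in the two variables $(a_\mu,b_\nu)$ is then
\[
\begin{pmatrix}2E\rho'(0)&-\delta G\,\partial_{\mu\nu}I(\mathbf c)\sin\omega_{\mu\nu}\\-\delta G\,\partial_{\mu\nu}I(\mathbf c)\sin\omega_{\mu\nu}&2E\rho'(0)\end{pmatrix},
\]
where $\partial_{\mu\nu}I$ is the partial derivative with respect to $\mathbf c_{\mu\nu}$. By (K2), the off-diagonal entry has modulus at most $2048n^2E$. By Step 1, $|\sin\omega_{\mu\nu}|\ge4/5$. Therefore
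\[
\|\nabla I(\mathbf c)\|\le2560\,n^2E/(\delta G)=491520\,n^2\kappa^3\delta.
\]
Finally, $e=\mathbf c-\mathbf c_I$ satisfies $\kappa^{-1}\|e\|^2\le e\cdot\nabla I(\mathbf c)\le n^2\|e\|\,\|\nabla I(\mathbf c)\|$. This gives $\|e\|\le4\cdot10^6(n\kappa)^4/B$, and undoing the displacements adds only $o$.
\end{proof}

We next realize the spline by a network. The two-level table lookup follows \cite{LSYZ}. The result is exact on the whole cube, so no region has to be removed.

\begin{lemma}\label{lem:net}
The function $v_{\mathbf c(\vartheta)}$ is realized on $\Omega$ by a basic network of width $\mathcal{O}(N)$ and depth $\mathcal{O}(L\log B)$. Each weight is a constant or one of $\cos\xi_{\mu i}$, $\sin\xi_{\mu i}$, $\cos(\xi_{\mu i}+\Delta_{\mu i})$, $a_\mu$, $b_\nu$, $\lambda$, $w$.
\end{lemma}

\begin{proof}
The function $\st(t)=\frac1{p!}\sum_{j=0}^p(-1)^j\binom pj(pt-j)_+^p$ equals $0$ for $t\le0$ and $1$ for $t\ge1$. On integers, $\st(t-l+1)-\st(t-l)$ is the indicator $[t=l]$. A sum of $n$ translates of $\st$ can be accumulated, $N$ terms at a time, with width $\mathcal{O}(N)$ and depth $\mathcal{O}(L)$. In particular, such a network computes $\lfloor t/q\rfloor=\sum_{l=1}^{n-1}\st(t-lq+1)$ for integers $q\ge1$ and $0\le t<nq$. It also computes
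\[
F(t)=nF_1(t)+\sum_{l=1}^{n-1}\st\big(4(t-nF_1(t)-l)+1\big),\qquad F_1(t)=\sum_{l=1}^{n-1}\st\big(4(t-ln)+1\big).
\]
For $0\le t<n^2$ with fractional part at most $3/4$, we have $F(t)=\lfloor t\rfloor$.

\emph{Localization.} Let $q=8(p+1)$, and fix a residue $e\in\{0,\dots,q-1\}$. For $x\in[0,1]$ put $t=(Kx+p-e)/q+9/8$. The B-splines $\psi(Kx+p-k)$ with $k\equiv e\pmod q$ have disjoint supports, on which the fractional part $\{t\}$ lies in $[1/8,1/4]$. Their sum equals
\[
\Psi_e(x)=\psi\big(q(t-F(t)-\tfrac18)\big)\;\st\big(8(t+\tfrac12-F(t+\tfrac12))-4\big).
\]
To see this, note that the first factor equals the sum when $\{t\}\le3/4$. The second factor equals $1$ when $\{t\}\in[1/8,1/4]$, and equals $0$ when $\{t\}>3/4$. Wherever $\Psi_e(x)\ne0$, the index of the active B-spline is $k_e(x)=q(F(t)-1)+e$, and it lies in $\{0,\dots,D-1\}$. Consequently
\[
v_{\mathbf c}(x)=\sum_{e\in\{0,\dots,q-1\}^d}\mathbf c_{(k_{e_1}(x_1),\dots,k_{e_d}(x_d))}\prod_{l=1}^d\Psi_{e_l}(x_l).
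\]
The number of terms is bounded. It remains to compute $\mathbf c_k$ from a valid index $k$, since the output on other inputs is multiplied by zero.

\emph{Lookup.} By integer division, compute $\mu$ and $\nu$, and then $\mu=\mu_1N+\mu_2$ and $\nu=jN+i$. For any $n\times N$ table $X$,
\[
X_{\mu i}=\sum_{l<L}[\mu_1=l]\sum_{i'<N}[i=i']\sum_{l'<N}X_{lN+l',\,i'}\,[\mu_2=l'].
\]
Each value of $l$ takes $\mathcal{O}(1)$ layers of width $\mathcal{O}(N)$, with the table entries as weights. This retrieves $\cos\xi_{\mu i}$, $\sin\xi_{\mu i}$, $\cos(\xi_{\mu i}+\Delta_{\mu i})$ and $a_\mu$. The same construction, with $\nu$ in place of $\mu$, retrieves $b_\nu$.

\emph{Decoding.} The identities $\cos3t=4\cos^3t-3\cos t$ and $\sin3t=3\sin t-4\sin^3t$ multiply an angle by $B$ in $\mathcal{O}(\log B)$ layers of bounded width. Repeat this $L-1$ times, and accumulate the values after $l$ rounds multiplied by $[j=l]$. This yields $\cos\omega_{\mu\nu}$, $\sin\omega_{\mu\nu}$ and $c^1_{\mu\nu}$. A bounded number of products then gives $\mathbf c_{\mu\nu}$.
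\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
By Lemma~\ref{lem:spline}(i), all the functions $I(\mathbf c)=J(v_{\mathbf c})$ satisfy \eqref{eq:class} with a common $\kappa=CK^{2s+d}$, and $v_{\mathbf c_I}=f_V$. Choose $B$ to be the least power of three exceeding $CK^{2s}(n\kappa)^4$, with $C$ large. Then $B\le n^{C}$. Proposition~\ref{prop:core} and Lemma~\ref{lem:spline}(i) give (c). The defining formulas give (b).

Lemma~\ref{lem:net} gives the network in (a). All the $\Delta_{\mu i}$ together take $\mathcal{O}(N^2L)$ operations, and $\cos(\xi+\Delta)=\cos\xi\cos\Delta-\sin\xi\sin\Delta$. The denominators $1+64nu$, $1+Y$ and $1+\Gamma Z$ remain at least one when the sines and cosines of the angles are replaced by arbitrary real numbers. This proves the remaining claims in (a).
\end{proof}

\subsection{The Quadratic Threshold and the Number of Steps}

In this subsection, norms and inner products are those of $\Hm$. For an integer $q\ge1$, divide $\Omega$ into $q^d$ equal cubes, and place in each a rescaled smooth bump $g_l$ of height $cq^{-s}$. For small $c$,
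\begin{equation}\label{eq:bumps}
\sum_lt_lg_l\in\F\quad\text{whenever }\max_l|t_l|\le1,\qquad\|g_l\|\ge c'q^{m-s-d/2},
\end{equation}
and the $g_l$ are orthogonal.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
\emph{Lower bounds.} Let $\theta_0$ minimize $\Lo_0$. The first and second partial derivatives of $\Phi$ at $\theta_0$ span a space $U\subset\Hm$ of dimension at most $k=P(P+3)/2$. Take the least $q$ with $q^d\ge2k$. An extreme point of the polytope
\[
\Big\{t\in[-1,1]^{q^d}:\ \sum_lt_lg_l\perp U\Big\}
\]
has at least $q^d-k\ge q^d/2$ coordinates equal to $\pm1$. By \eqref{eq:bumps}, it gives $f\in\F$ with $f\perp U$ and $\|f\|\ge cq^{m-s}\ge cP^{-2(s-m)/d}$.

Now $\Lo_{\pm f}=\Lo_0\mp\langle\Phi,f\rangle+\frac12\|f\|^2$ has the same gradient and Hessian at $\theta_0$ as $\Lo_0$. So $\theta_0$ is second-order critical for both targets $f$ and $-f$. One of them lies at distance at least $\|f\|$ from $\Phi(\theta_0)$. Using only first derivatives, with $k=P$, gives the lower bound for $e_1$.

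\emph{Upper bounds.} For bounded $P$ the zero model suffices, and unused parameters can always be added. For $e_1$, use a linear spline space of dimension comparable to $P$ and at most $P$.

For $e_2$, apply Theorem~\ref{thm:torus} with $\beta=1$, $N=1$ and $L=n\asymp P$, where $Q=3n+2\le P$. Since $\F$ is precompact in $\Hm$, there are unit vectors $g\perp V$ for which $\sup_{f\in\F}|\langle f,g\rangle|$ is arbitrarily small. Put
\[
\Phi(\vartheta)=v_{\mathbf c(\vartheta)}+\sqrt{2r(\vartheta)+K^{-2s}}\;g,\qquad R=0.
\]
With $\A=\langle\cdot,\cdot\rangle$, we have
\[
\Lo_f=h-\sqrt{2r+K^{-2s}}\,\langle f,g\rangle+\text{const}.
\]
This loss is periodic, so it attains its minimum. Choose $g$ so that the middle term has gradient and Hessian of norm at most $\tau$ for all $f\in\F$. Then each second-order critical point of $\Lo_f$ is $\tau$-critical for $h$. By Theorem~\ref{thm:torus}(c) and \eqref{eq:cea}, its error is at most $CK^{m-s}\le CP^{-2(s-m)/d}$.
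\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
(i) Rewrite the basic network of Theorem~\ref{thm:torus} as a $\sigma_2$-NN. Apply Lemma~\ref{lem:gd}(iii) to $h$, with $\ell=n^{CL}$ and $M=n^C$. Then use Theorem~\ref{thm:torus}(c) and \eqref{eq:cea}.

(ii) A gradient step with step size $1/\ell$ lowers $\Lo_f$ by at least $|\nabla\Lo_f|^2/(2\ell)$. Hence $|\nabla\Lo_f|\le\sqrt{2\ell M}$. This also shows that the method in (i) obeys the restriction on the step length. For $g\in\F$, the function $\langle\Phi,g\rangle=\frac12(\Lo_{-g}-\Lo_g)$ is therefore $\sqrt{2\ell M}$-Lipschitz.

By \eqref{eq:bumps} and the Varshamov--Gilbert bound, for $\eps\le\eps_0\le1$ there is a $4\eps$-separated set $\F_\eps\subset\F$ with $\log|\F_\eps|\ge c\eps^{-d/(s-m)}$. Suppose that $\theta$ and $\theta'$ are $\eps$-accurate for distinct $f,f'\in\F_\eps$. Then $g=(f-f')/2$ belongs to $\F$, and
\[
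\langle\Phi(\theta)-\Phi(\theta'),g\rangle\ge2\|g\|^2-2\eps\|g\|\ge4\eps^2.
\]
Thus $|\theta-\theta'|\ge4\eps^2/\sqrt{2\ell M}$.

All iterates lie in the ball of radius $3T\sqrt{M/\ell}$ about the starting point. By comparing volumes, this ball contains $\eps$-accurate points for at most $(4TM/\eps^2)^P$ members of $\F_\eps$. Averaging over the starting point and over $f\in\F_\eps$ gives $|\F_\eps|\le2(4TM/\eps^2)^P$, which proves the claim.
\end{proof}

\section{Conclusions}\label{sec:end}

With a suitable penalty, super-convergence in Sobolev norms holds at every second-order critical point of the training loss. For smooth models, passing from first-order to second-order criticality exactly doubles the best attainable exponent. For short-step methods on smooth losses of polynomial oscillation, the full gain costs a number of steps exponential in $L$.

The penalty is specially designed, and we make no claim about training with weight decay or with ReLU alone. The penalty strength $\Lambda$ and the accuracy of the activation approximations in Theorem~\ref{thm:main} are chosen by compactness, so we do not bound the size of the weights or the number of steps in Corollary~\ref{cor:gd}. The step bound of Theorem~\ref{thm:time}(i) concerns the tied network only. We also assumed exact arithmetic and exact evaluation of the energy. Natural next questions are to include sampling errors and to decide whether the logarithm in the depth can be removed for standard activations.

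\end{document}
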